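\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\usepackage[lmargin=3cm,rmargin=3cm,tmargin=3.5cm,bmargin=3.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\st}{\ :\ }
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}

\title[Ellipsoids and random quantum correlations]{The volume of an ellipsoid and the non-classicality of random quantum correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva proved that, for a bi-orthogonally invariant $n\times n$ random matrix whose largest singular value is at most a constant times the average one, the classical norm is with high probability at least $\sqrt{16/15}-o(1)$ times the quantum norm. We give a short, self-contained proof of this theorem. The original argument quotes two forms of L\'evy's lemma and a result on the law of the singular value decomposition. Ours quotes none of them: the estimates on both norms come from a single computation of the volume of an ellipsoid. The proof gives explicit probabilities, and it only needs the ratio of the trace norm to the operator norm to grow faster than $\ln n$. A separate volume computation shows that the constant $\sqrt{16/15}$ is not optimal.
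\end{abstract}

\maketitle

\section{Introduction}

Two distant observers who measure a shared quantum state can obtain correlations that no local hidden variable model reproduces \cite{Bell}. Particular examples are well understood, and one may ask whether the phenomenon is also typical.

Ambainis et al.\ \cite{Amb} answered the dual question, by showing that almost every Bell functional with random sign coefficients has a quantum violation. Gonz\'alez-Guill\'en, Jim\'enez, Palazuelos and Villanueva \cite{GJPV} then studied the correlations given by inner products of random unit vectors. A general answer came from Gonz\'alez-Guill\'en, Lancien, Palazuelos and Villanueva \cite{GLPV}. It concerns random matrices $T$ which are \emph{bi-orthogonally invariant}, meaning that $O_1TO_2$ has the law of $T$ for all fixed orthogonal matrices $O_1,O_2$. The purpose of this note is to give a simpler proof of their main theorem.

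Let us first fix the setting. Each observer chooses one of $n$ measurements with outcomes $\pm1$, and $\tau_{i,j}$ is the expected product of the outcomes for the choices $i$ and $j$. By Tsirelson's theorem \cite{Tsi}, the \emph{quantum} correlation matrices are those of the form $\tau_{i,j}=\langle x_i,y_j\rangle$, with $x_i,y_j$ in the unit ball of a real Hilbert space. We take this as the definition. The \emph{classical} ones are the convex combinations of the matrices $\alpha\beta^t$ with $\alpha,\beta\in\{\pm1\}^n$.

\subsection{Summary of the results}

The quantum and classical sets are the unit balls of two norms, $\gamma_2(\cdot)$ and $\|\cdot\|_\pi$, recalled below. We write $\|T\|_1$ for the sum of the singular values of $T$ and $\|T\|_\infty$ for the largest one. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{theorem}[{\cite[Theorem 1.1]{GLPV}}]\label{th:main}
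Let $T$ be a bi-orthogonally invariant $n\times n$ random matrix. Suppose that, for some constant $r>0$, we have $\|T\|_\infty\leq(r+o(1))\|T\|_1/n$ with high probability. Then, with high probability,
\begin{equation}\label{eq:main}
\|T\|_\pi\geq\left(\sqrt{\frac{16}{15}}-o(1)\right)\gamma_2(T).
\end{equation}
In particular, if $T\neq0$ almost surely, the quantum correlation matrix $T/\gamma_2(T)$ is with high probability not classical.
\end{theorem}

The only earlier proof we know is that of \cite{GLPV}, and we keep its plan. Given a singular value decomposition $T=USV^t$, one bounds $\gamma_2(T)$ from above by splitting $S$ into two square roots. One bounds $\|T\|_\pi$ from below by testing against $UV^t$, with a union bound over sign vectors.

What changes is the probabilistic part. In \cite{GLPV} the first bound needs concentration of measure for Lipschitz functions on the sphere, together with the mean and the Lipschitz constant of the relevant function. The second needs a sharper form of L\'evy's lemma, which rests on an estimate for spherical caps. Both need a result from \cite{GJPV} on the joint law of $U$, $S$ and $V$.

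Our observation is that the two bounds are cases of one inequality for a quadratic form on the sphere. It is applied once to $S$ and once to a projection of rank one, and it is proved by enclosing a cone in an ellipsoid. The result on the joint law is avoided by conditioning on $T$. Thus we use only linear algebra, the invariance of Haar measure, and the fact that a linear map multiplies volumes by the absolute value of its determinant. The whole proof consists of Lemma \ref{lem:ellipsoid}, Sections \ref{sec:quantum} and \ref{sec:classical}, and Section \ref{sec:separation}.

The argument gives a bound for every $n$ (Theorem \ref{th:finite}). It also shows that, for bi-orthogonally invariant $T$, inequality \eqref{eq:main} holds with high probability as soon as $\|T\|_1/\|T\|_\infty$ grows faster than $\ln n$ (Corollary \ref{cor:log}). In Section \ref{sec:constant}, which is not needed for the rest, we show that the constant in Theorem \ref{th:main} can be slightly increased.

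\subsection{Correlation matrices and their norms}

Let $|\cdot|$ be the Euclidean norm, and set $\langle T,M\rangle=\Tr(TM^t)$ for matrices. For a real $n\times n$ matrix $T$, the \emph{quantum norm} and the \emph{classical norm} are
\begin{align*}
\gamma_2(T)&=\inf\Big\{\max_i|x_i|\,\max_j|y_j|\st T_{i,j}=\langle x_i,y_j\rangle\text{ for all }i,j\Big\},\\
\|T\|_\pi&=\inf\Big\{\sum_l|c_l|\st T=\sum_lc_l\,\alpha_l\beta_l^t,\ \ \alpha_l,\beta_l\in\{\pm1\}^n\Big\}.
\end{align*}
The second is the norm of $\ell_\infty^n\otimes_\pi\ell_\infty^n$, since the cube is the convex hull of its vertices. The classical value of a Bell functional $M$ is its norm in $\ell_1^n\otimes_\epsilon\ell_1^n$,
\[ \|M\|_\epsilon=\max\big\{\langle\alpha,M\beta\rangle\st\alpha,\beta\in\{\pm1\}^n\big\}. \]
Pairing $M$ with a decomposition $T=\sum_lc_l\,\alpha_l\beta_l^t$ gives
\begin{equation}\label{eq:duality}
\langle T,M\rangle\leq\|T\|_\pi\,\|M\|_\epsilon .
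\end{equation}

\subsection{One technical lemma}

Throughout, $\psi$ is a uniformly distributed unit vector in $\R^n$.

\begin{lemma}\label{lem:ellipsoid}
Let $A$ be a symmetric $n\times n$ matrix with eigenvalues in $[0,1]$. For $0<t<1$ and $0<a<1/t$,
\[ \P\big(\langle\psi,A\psi\rangle\geq a\big)\leq\frac{(1-ta)^{n/2}}{(1-t)^{(\Tr A)/2}}. \]
\end{lemma}

\begin{proof}
Realize $\psi$ as $x/|x|$, with $x$ uniform in the unit ball $B$. If $\langle\psi,A\psi\rangle\geq a$, then
\[ \langle x,(I-tA)x\rangle\leq(1-ta)|x|^2\leq1-ta. \]
So $x$ lies in the ellipsoid $\sqrt{1-ta}\,(I-tA)^{-1/2}B$, whose volume is $(1-ta)^{n/2}\det(I-tA)^{-1/2}$ times that of $B$. Finally, $1-t\lambda\geq(1-t)^\lambda$ for $\lambda\in[0,1]$, by convexity of the right-hand side in $\lambda$. Multiplying over the eigenvalues gives $\det(I-tA)\geq(1-t)^{\Tr A}$.
\end{proof}

We do not claim the inequality itself as new. For projections it is the upper tail bound of Dasgupta and Gupta \cite[Lemma 2.2]{DG} before optimization in $t$, and a bound of that kind is used in \cite[Proposition 1.4]{GJPV}. For general $A$ it also follows from the Chernoff bound for Dirichlet weighted sums, see \cite[equation (2)]{Per}. The proof above adapts the classical way of estimating a cap by enclosing its cone in a ball \cite[Lemma 2.2]{Ball}, and the convexity step is Hoeffding's \cite{Hoe}.

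\section{Quantum norm of a randomly rotated matrix}\label{sec:quantum}

In this section and the next, $S$ is a \emph{fixed} diagonal matrix with entries in $[0,1]$ and trace $k>0$, and $U,V$ are independent Haar distributed orthogonal matrices.

\begin{proposition}\label{prop:quantum}
For $0<\delta\leq1/2$,
\[ \P\left(\gamma_2(USV^t)>(1+\delta)\frac kn\right)\leq2n\,e^{-k\delta^2/6}. \]
\end{proposition}

\begin{proof}
If $u_i$ and $v_j$ are the rows of $U$ and $V$, then $(USV^t)_{i,j}=\langle S^{1/2}u_i,S^{1/2}v_j\rangle$. Hence $\gamma_2(USV^t)$ is at most the maximum of $\langle w,Sw\rangle$ over these $2n$ rows $w$, each of which is distributed as $\psi$. Lemma \ref{lem:ellipsoid} with $A=S$ and $t=\delta/(1+\delta)$ gives
\[ \P\left(\langle\psi,S\psi\rangle\geq(1+\delta)\frac kn\right)\leq\left(1-\frac{\delta k}{n}\right)^{n/2}(1+\delta)^{k/2}\leq e^{-k(\delta-\ln(1+\delta))/2}\leq e^{-k\delta^2/6}, \]
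since $\delta-\ln(1+\delta)\geq\delta^2/2-\delta^3/3\geq\delta^2/3$. Now sum over the $2n$ rows.
\end{proof}

\section{Classical norm of a randomly rotated matrix}\label{sec:classical}

The same lemma, with $t$ close to $1$ instead of close to $0$, controls the classical norm.

\begin{proposition}\label{prop:classical}
For $0<\delta<1/15$,
\[ \P\left(\|USV^t\|_\pi<\sqrt{\frac{16}{15}}\,\frac{k}{(1+\delta)n}\right)\leq\sqrt{\frac2\delta}\,e^{-7n\delta}. \]
\end{proposition}

\begin{proof}
The matrix $O=UV^t$ is Haar distributed, and $\langle USV^t,O\rangle=\Tr S=k$. By \eqref{eq:duality}, the event in the statement therefore implies $\|O\|_\epsilon>n\sqrt a$, where $a=\frac{15}{16}(1+\delta)^2$.

Fix $\alpha,\beta\in\{\pm1\}^n$. The vector $O\beta/\sqrt n$ is distributed as $\psi$. So $\langle\alpha,O\beta\rangle^2/n^2$ is distributed as $\langle\psi,A\psi\rangle$, where $A=\alpha\alpha^t/n$ is a projection of trace $1$. Take $t=1/(1+\delta)$, so that $1-ta=(1-15\delta)/16$. Lemma \ref{lem:ellipsoid} gives
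\[ \P\big(\langle\alpha,O\beta\rangle>n\sqrt a\big)\leq\left(\frac{1-15\delta}{16}\right)^{n/2}\sqrt{\frac{1+\delta}{\delta}}\leq4^{-n}\sqrt{\frac2\delta}\,e^{-7n\delta}. \]
Now sum over the $4^n$ pairs $(\alpha,\beta)$.
\end{proof}

\section{Consequences}

\subsection{Separation of the two norms}\label{sec:separation}

It remains to pass from fixed singular values to random ones.

\begin{theorem}\label{th:finite}
Let $T$ be a bi-orthogonally invariant $n\times n$ random matrix. For all $\kappa>0$ and $0<\delta<1/15$,
\[ \P\left(\|T\|_\pi<\sqrt{\frac{16}{15}}\,\frac{\gamma_2(T)}{(1+\delta)^2}\right)\leq\P\big(\|T\|_1<\kappa\|T\|_\infty\big)+2n\,e^{-\kappa\delta^2/6}+\sqrt{\frac2\delta}\,e^{-7n\delta}. \]
\end{theorem}

\begin{proof}
Let $U,V$ be Haar distributed, with $U,V,T$ independent. By invariance, we may replace $T$ by $UTV^t$ on the left-hand side. Condition on a value of $T$ with $\|T\|_1\geq\kappa\|T\|_\infty$. If $T=0$, the event on the left does not occur. Otherwise we may assume by homogeneity that $\|T\|_\infty=1$, and take a singular value decomposition $T=PSQ^t$, in which $k=\Tr S\geq\kappa$. Since $(UP,VQ)$ has the law of $(U,V)$, the matrix $UTV^t$ has the law of $USV^t$. Outside the two events of Propositions \ref{prop:quantum} and \ref{prop:classical},
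\[ \|USV^t\|_\pi\geq\sqrt{\frac{16}{15}}\,\frac{k}{(1+\delta)n}\geq\sqrt{\frac{16}{15}}\,\frac{\gamma_2(USV^t)}{(1+\delta)^2}. \]
So the conditional probability is at most the sum of the last two terms in the statement. Averaging over $T$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Take $\kappa=n/(r+1)$ and $\delta=n^{-1/4}$ in Theorem \ref{th:finite}, for $n$ large. All three terms on the right tend to $0$, which proves \eqref{eq:main}. The last assertion follows because $\sqrt{16/15}>1$.
\end{proof}

When $T$ is invertible, the Bell functional used above is the orthogonal factor $T(T^tT)^{-1/2}$, so we recover the explicit witness of \cite{GLPV}. Another choice of parameters weakens the hypothesis on the spectrum.

\begin{corollary}\label{cor:log}
Let $T$ be a bi-orthogonally invariant $n\times n$ random matrix. Suppose that $\|T\|_1\geq\kappa_n\|T\|_\infty$ with high probability, for a deterministic sequence with $\kappa_n/\ln n\to\infty$. Then \eqref{eq:main} holds with high probability.
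\end{corollary}

\begin{proof}
We may assume $\kappa_n\leq n$. Take $\kappa=\kappa_n$ and $\delta=(\ln n/\kappa_n)^{1/4}$ in Theorem \ref{th:finite}. Then $\delta\to0$, $\kappa\delta^2/\ln n\to\infty$, and $\delta\geq n^{-1/4}$ for $n\geq3$.
\end{proof}

\subsection{The constant is not optimal}\label{sec:constant}

On numerical grounds, it is suggested in \cite[Section 3.1]{GLPV} that $\|O\|_\epsilon/n$ tends to $\sqrt{15/16}$ for Haar distributed $O$. One more comparison of volumes shows that this is not exactly so. We take the union bound over $\beta$ only, as Girish and Servedio \cite[Appendix A]{GS} do to obtain the bound $0.99\,n$.

\begin{proposition}\label{prop:strict}
There is an absolute constant $c_0<\sqrt{15/16}$ such that a Haar distributed orthogonal $n\times n$ matrix $O$ satisfies $\|O\|_\epsilon\leq c_0n$ with high probability. Consequently, Theorem \ref{th:main} holds with $1/c_0$ in place of $\sqrt{16/15}$.
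\end{proposition}

\begin{proof}
Fix $0<c<1$, set $s=\sqrt{1-c^2}$, and let $p=\P(\sum_i|\psi_i|\geq c\sqrt n)$. Since $\|O\|_\epsilon=\max_\beta\sum_i|(O\beta)_i|$, we have $\P(\|O\|_\epsilon\geq cn)\leq2^np$.

Realize $\psi$ as $x/|x|$, with $x$ uniform in the ball $D$ of radius $\sqrt n$. The event $|x|\geq(1-1/n)\sqrt n$ is independent of $\psi$ and has probability $1-(1-1/n)^n\geq1/2$. So with probability at least $p/2$ we have $\sum_i|x_i|\geq c(n-1)$, and then
\[ \sum_i(|x_i|-c)^2\leq n-2c^2(n-1)+c^2n=s^2n+2c^2. \]
Writing $\Phi$ for the standard normal distribution function, we deduce
\begin{align*}
\frac p2&\leq\frac1{\vol D}\int_{\R^n}\exp\left(\frac{s^2n+2c^2-\sum_i(|x_i|-c)^2}{2s^2}\right)dx\\
&=e^{c^2/s^2}\,\frac{(2\pi e)^{n/2}}{\vol D}\,\big(2s\,\Phi(c/s)\big)^n.
\end{align*}
By Stirling's formula, $\vol D\sim(2\pi e)^{n/2}/\sqrt{\pi n}$. Hence $2^np\to0$ whenever $4s\,\Phi(c/s)<1$. At $c=\sqrt{15/16}$ this quantity equals $\Phi(\sqrt{15})<1$, so by continuity it is less than $1$ at some $c_0<\sqrt{15/16}$.

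By \eqref{eq:duality}, it follows that $\|USV^t\|_\pi\geq k/(c_0n)$, except on an event whose probability tends to $0$ and does not depend on $S$. Using this instead of Proposition \ref{prop:classical} in Section \ref{sec:separation} gives the second assertion.
\end{proof}

The gain is tiny, because $1-\Phi(\sqrt{15})<10^{-4}$, so there is no conflict with the numerics of \cite{GLPV}. We do not determine the asymptotic value of $\|O\|_\epsilon/n$.

\begin{thebibliography}{99}

\bibitem{Amb} A.~Ambainis, A.~Ba\v{c}kurs, K.~Balodis, D.~Krav\v{c}enko, R.~Ozols, J.~Smotrovs and M.~Virza, \emph{Quantum strategies are better than classical in almost any XOR game}, Proc.\ ICALP 2012; arXiv:1112.3330.

\bibitem{Ball} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, MSRI Publ.\ 31, Cambridge University Press, 1997, 1--58.

\bibitem{Bell} J.~S.~Bell, \emph{On the Einstein Podolsky Rosen paradox}, Physics 1 (1964), 195--200.

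\bibitem{DG} S.~Dasgupta and A.~Gupta, \emph{An elementary proof of a theorem of Johnson and Lindenstrauss}, Random Structures Algorithms 22 (2003), 60--65.

\bibitem{GS} U.~Girish and R.~Servedio, \emph{Forrelation is extremally hard}, arXiv:2508.02514.

\bibitem{GJPV} C.~E.~Gonz\'alez-Guill\'en, C.~H.~Jim\'enez, C.~Palazuelos and I.~Villanueva, \emph{Sampling quantum nonlocal correlations with high probability}, Comm.\ Math.\ Phys.\ 344 (2016), 141--154; arXiv:1412.4010.

\bibitem{GLPV} C.~E.~Gonz\'alez-Guill\'en, C.~Lancien, C.~Palazuelos and I.~Villanueva, \emph{Random quantum correlations are generically non-classical}, Ann.\ Henri Poincar\'e 18 (2017), 3793--3813; arXiv:1607.04203.

\bibitem{Hoe} W.~Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J.\ Amer.\ Statist.\ Assoc.\ 58 (1963), 13--30.

\bibitem{Per} P.~Perrault, D.~Belomestny, P.~M\'enard, \'E.~Moulines, A.~Naumov, D.~Tiapkin and M.~Valko, \emph{A new bound on the cumulant generating function of Dirichlet processes}, arXiv:2409.18621.

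\bibitem{Tsi} B.~S.~Tsirelson, \emph{Some results and problems on quantum Bell-type inequalities}, Hadronic J.\ Suppl.\ 8 (1993), 329--345.

\end{thebibliography}

\end{document}
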